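\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm i}
\newcommand{\cS}{\mathcal S}
\newcommand{\AG}{\mathsf A_G}
\newcommand{\sK}{\mathsf K}

\title{Every $O(1/k)$ residual rate of a fixed-step primal-dual method\\ has a quadratic Lyapunov proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine which primal-dual methods can be certified by an automatic search for a quadratic Lyapunov function, when the search may use auxiliary points. We consider deterministic fixed-step methods for sums of convex functions, at least two of which are nonsmooth. We prove that such a Lyapunov function exists if and only if the best squared residual is $O(1/k)$ with a dimension-free constant. It can then always be chosen so that it remains valid when the reference point is not a saddle point.

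For problems without linear operators, we only assume that the fixed points of the method correspond to the saddle points. With linear operators, we also need an algebraic identity, which the primal-dual hybrid gradient method satisfies for all values of its parameters.
\end{abstract}

\section{Introduction}

Performance estimation turns the worst case analysis of a first-order method into a semi-definite program \cite{DT,THG}. Related programs search for quadratic Lyapunov functions, which give guarantees for all iterations at once \cite{LRP,TVL,UBTG}. They have led to new step size ranges for the Chambolle--Pock method \cite{BUG}.

Fercoq \cite{F} writes the search for $V\ge0$ with $V(x^+)+R(x)\le V(x)$, where $R$ is a residual, as a saddle point problem in which auxiliary points are easy to add. Two remarks in the last experiment of \cite{F} are our starting point. When the search fails, one is invited to look for either a counter-example or a more general Lyapunov function. When it succeeds, one would like a version that does not require the reference point to be a saddle point, and the solver has trouble finding it. We ask whether both can always be done. If no counter-example exists, do finitely many auxiliary points suffice? And does the stronger Lyapunov function exist whenever the plain one does?

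The conditions of \cite{TVL,UBTG} are necessary and sufficient within a prescribed family of Lyapunov functions, and \cite{AutoLyap} lets this family grow with a history parameter. They do not say whether some family eventually succeeds. The conversion procedure of \cite{Yoon} starts from a given finite-horizon proof and returns a Lyapunov sequence that depends on the iteration. The gap between Lyapunov functions and cycles is raised in \cite{riddles} for the heavy-ball method on strongly convex functions. The closest converse result that we know is due to Kharitenko and Scherer \cite{KS}: for a stable linear system in feedback with a slope-restricted nonlinearity, the absence of a Zames--Falb multiplier forces an unbounded gain as the dimension grows. That result concerns a test with a strict margin and trajectories driven by external inputs. In the sublinear regime there is no such margin, and we want exact runs of the algorithm.

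In this paper, we answer both questions positively for deterministic methods (Theorem~\ref{thm}). Firstly, we show that an $O(1/k)$ bound on the best squared residual always has a time-invariant quadratic Lyapunov proof, valid for arbitrary reference points. We use direct sums of rotating trajectories, as in \cite{KS,GTD}. The new ingredient is that slow rotations, which are known to be worst cases for proximal methods \cite{GY}, can repair small violations of the interpolation inequalities over a very long horizon.

Secondly, we show that without linear operators the rate forces the algebraic structure that our proof needs. Hence, for a method that only uses proximal steps, the residual rate alone implies an $O(1/k)$ ergodic duality gap.

Finally, we give a convergent method that has no Lyapunov function for this residual. Thus ``counter-example'' has to mean a slow run, and not necessarily a divergent one.

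\section{Notation}

We consider the problem
\[
\min_{y\in\mathcal H_0}\ \sum_{i=0}^m F_i(M_iy),
\]
where $F_i$ is closed, proper and convex on a real Hilbert space $\mathcal H_i$. We have $M_0=\mathrm{Id}$, and each other $M_i$ is either prescribed to be the identity or is an arbitrary operator of norm at most $1$. We write $My=(M_iy)_i$ and $M^*g=\sum_iM_i^*g_i$. For $i$ in a prescribed set $\cS$, the gradient of $F_i$ is $L_i$-Lipschitz. For $i\notin\cS$ we put $L_i=\infty$. We suppose that $m\ge1$ and $0,1\notin\cS$.

A smooth $F_i$ is the Moreau envelope of a closed proper convex function $f_i$, which can be arbitrary. Precisely, $g\in\partial f_i(p)$ if and only if $g\in\partial F_i(p+g/L_i)$, and then $F_i(p+g/L_i)=f_i(p)+\|g\|^2/(2L_i)$. We put $f_i=F_i$ for $i\notin\cS$ and work with the $f_i$. An \emph{instance} is a choice of spaces, operators and functions.

An operator is \emph{admissible} if it is a matrix of fixed polynomials in the $M_i$ and $M_i^*$. All quadratic forms below are given by admissible operators. Following \cite{UBTG}, a method has a state $x$ in a finite product of the $\mathcal H_i$ and reads
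\[
p=\mathsf Cx+\mathsf Dg,\qquad g_i\in\partial f_i(p_i)\quad(0\le i\le m),\qquad x^+=\mathsf Ax+\mathsf Bg .
\]
The four operators are admissible. We suppose that $\mathsf D$ is triangular for some ordering of the functions, with negative scalars on its diagonal, so that each $g_i$ comes from one gradient or proximal evaluation. We write $a\lesssim b$ or $a=O(b)$ when the constant depends only on the method. The letters $c$ and $C$ denote such positive constants.

A \emph{pair} is any $v=(x,g)$. It determines $p$ and $x^+$ linearly. A \emph{path} is a sequence of pairs $v^k$ with $x^{k+1}=(x^k)^+$, and $\Delta v^k=v^{k+1}-v^k$. A \emph{run} is a path that satisfies the inclusions. A pair is \emph{fixed} if $x^+=x$, and a \emph{solution} is a fixed pair that satisfies the inclusions. By induction along the triangular ordering,
\begin{equation}\label{lip}
\ip{g_i}{p_i}\ge0\ \text{ for all } i\quad\Longrightarrow\quad\|v\|\lesssim\|x\| .
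\end{equation}
In particular, $\|\Delta v^k\|\lesssim\|\Delta x^k\|$ along runs.

\begin{assumption}\label{A1}
There is an admissible $X$ such that, for all $y$ and all $g$ with $M^*g=0$, the pair $(X(y,g_1,\dots,g_m),g)$ is fixed and has $p_i=M_iy-g_i/L_i$. Moreover, every pair satisfies
\[
\|x-X(p_0,g_1,\dots,g_m)\|+\|M^*g\|\lesssim\|x^+-x\| .
\]
\end{assumption}

When all the $M_i$ are identities, this only says that fixed pairs correspond one-to-one to the solutions $(y,g)$ of the linear part of the optimality conditions. We set $\ell(v)=(x^+-x,(g_i)_{i\in\cS})$. Subtracting a fixed pair from $v$, we get
\begin{equation}\label{res}
\|M^*g\|+\|p-Mp_0\|+\dist(v,\ker\ell)\lesssim\|\ell(v)\|,\qquad \|v\|\lesssim\|p_0\|+\|g\|+\|\ell(v)\|,
\end{equation}
and therefore
\begin{equation}\label{bracket}
\ip gp=\ip{M^*g}{p_0}+\ip g{p-Mp_0}=O(\|v\|\,\|\ell(v)\|).
\end{equation}
Given a solution $v^\star$, the residual is
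\[
R(x)=\|\ell(v-v^\star)\|^2=\|x^+-x\|^2+\sum_{i\in\cS}\|g_i-g_i^\star\|^2 .
\]

\begin{assumption}\label{A2}
There are quadratic forms $\Phi$, $e$ and real numbers $\beta_i$ such that any two consecutive pairs $v,v^+$ of a path satisfy
\begin{gather}
\Phi(v^+)-\Phi(v)+\ip gp+\sum_i\beta_i\ip{g_i}{\Delta p_i}=e(\ell(v),\Delta v),\label{energy}\\
\Phi(v)\ge c\|v\|^2-C\|\ell(v)\|^2-C\sum_i|\ip{g_i}{p_i}| .\label{coercive}
\end{gather}
\end{assumption}

No sign is required of $e$. We write $\equiv$ for equality up to a quadratic form in $(\ell(v),\Delta v)$.

\begin{example}
Let $\cS=\{2\}$, $M_2=\mathrm{Id}$ and $x=(\xi,\lambda)$, and consider
\begin{align*}
g_1&=\prox_{\sigma F_1^*}(\lambda+\sigma M_1\xi),\\
\xi^+&=\prox_{\tau F_0}\big(\xi-\tau(\nabla F_2(\xi)+M_1^*g_1)\big),\qquad \lambda^+=g_1+\theta\sigma M_1(\xi^+-\xi).
\end{align*}
This contains the primal-dual hybrid gradient method \cite{CP} and PURE-CD with one block \cite{AFC}. Assumption~\ref{A1} holds with $X=(y,g_1)$. The identity in \eqref{bracket} gives
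\[
\ip gp\equiv-\tfrac1\tau\ip{\Delta\xi}\xi-\tfrac1\sigma\ip{\Delta\lambda}\lambda-(\theta-1)\ip{g_0}{\Delta\xi}.
\]
So Assumption~\ref{A2} holds for all $\tau,\sigma>0$ and $\theta\in\mathbb R$, with $\beta=(\theta-1,0,0)$ and
\[
\Phi=\tfrac1{2\tau}\|\xi\|^2+\tfrac1{2\sigma}\|\lambda\|^2-(\theta-1)\ip{g_0}{\xi^+-\xi}.
\]
\end{example}

\section{From convergence rate to Lyapunov function}

Let $\hat v$ be a fixed pair, and let $(v^k)$ be the run started at $x$. Then $(v^k-\hat v)$ is a run for the functions $\hat f_i(p)=f_i(\hat p_i+p)-\ip{\hat g_i}p+\mathrm{const}$. When $\hat v$ is a solution, we choose the constants so that $\hat f_i\ge\hat f_i(0)=0$. A \emph{quadratic function of depth $n$} is a quadratic form in $(v^k-\hat v)_{0\le k\le n}$ plus a linear combination of the values $\hat f_i(p_i^k-\hat p_i)$, $k\le n$. Its coefficients do not depend on the instance. Its auxiliary points are the next $n$ iterates and finitely many of their images by the operators.

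\begin{theorem}\label{thm}
Suppose that Assumption~\ref{A1} holds, and that either all the $M_i$ are identities or Assumption~\ref{A2} holds. The following are equivalent.
\begin{enumerate}
\item[(a)] For every instance, solution and run, $\min_{j\le k}R(x^j)\lesssim\|x^0-x^\star\|^2/k$ for all $k\ge1$.
\item[(b)] For every instance, solution and run, $\sum_kR(x^k)<\infty$.
\item[(c)] There is a quadratic function $V$ of finite depth such that $V\ge0$ and $V(x^+)+R(x)\le V(x)$ whenever $\hat v$ is a solution.
\item[(d)] There is a quadratic function $W$ of finite depth, nonnegative when $\hat v$ is a solution, such that for every instance and \emph{every} fixed pair $\hat v$,
\begin{equation}\label{free}
W(x^+)+\ip{g-\hat g}{p-\hat p}+c\|\ell(v-\hat v)\|^2\le W(x).
\end{equation}
\end{enumerate}
\end{theorem}

Monotonicity gives (d)$\Rightarrow$(c) with $V=W/c$, and summation gives (c)$\Rightarrow$(b). If (a) fails, we can center and rescale a sequence of runs so that the $j$th one has $v^\star=0$, $\|x^0\|^2\le2^{-j}$ and $\sum_kR(x^k)\ge1$. Their Hilbert direct sum is a run that violates (b). It remains to prove (a)$\Rightarrow$(d). In Sections~\ref{sec:slow} and~\ref{sec:lyap} we assume (a) and both assumptions. Section~\ref{sec:scalar} removes Assumption~\ref{A2} when the $M_i$ are identities.

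\section{Constructing slow runs}\label{sec:slow}

To turn a path into a run, we choose numbers $\varphi_i^k$ such that, for all $k,l$,
\begin{equation}\label{interp}
b_i(k,l):=\varphi_i^l-\varphi_i^k-\ip{g_i^k}{p_i^l-p_i^k}\ge0,
\end{equation}
and we take $f_i=\sup_k\{\varphi_i^k+\ip{g_i^k}{\cdot-p_i^k}\}$, as in \cite{THG}. If \eqref{interp} also holds with an extra index $\star$ for which $p$, $g$ and $\varphi$ vanish, the origin is a solution. All quadratic quantities, including the $b_i$, add up in a direct sum of paths. Giving a path the weight $\alpha$ means multiplying it by $\sqrt\alpha$.

\subsection{Modes}

Take $f_i=0$ for $i\in\cS$ and $f_i=\frac12\|\cdot\|^2$ otherwise. Then $g=Gx$ for an admissible $G$. Since $\ip gp=\|g\|^2\ge\|p_0\|^2$, the bounds \eqref{res} and \eqref{bracket} give $\|x\|^2\lesssim R(x)$. By (a), $\|x\|$ is halved within a bounded number of steps. Hence the powers of $\AG=\mathsf A+\mathsf BG$ decay geometrically, uniformly over the operators $M_i$. We put $\Gamma x=(x,Gx)$. This pair has $g_i=0$ for $i\in\cS$.

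We complexify the spaces, and regard them as real spaces when we speak of paths. A \emph{mode} with ratio $\zeta\in\mathbb C$ is a complex pair with $x^+=\zeta x$. It generates the path $\zeta^kv$. Its \emph{coefficients} are the Hermitian products $z_i=\ip{g_i}{p_i}_{\mathbb C}$, antilinear in $g_i$, and we write $z=\sum_iz_i$. The bound \eqref{bracket} holds for $|z|$. Along the path, $\ip{g_i^k}{p_i^l}=\re(z_i\bar\zeta^k\zeta^l)$, so \eqref{energy} reads
\begin{equation}\label{modeenergy}
(|\zeta|^2-1)\Phi(v)+\re\sum_i\big(1+\beta_i(\zeta-1)\big)z_i=e\big(\ell(v),(\zeta-1)v\big).
\end{equation}
If $z_i$ is real, the choice $\varphi_i^k=z_i|\zeta|^{2k}/2$ gives, with the convention $\zeta^\star=0$,
\begin{equation}\label{modeinterp}
b_i(k,l)=\tfrac12z_i|\zeta^k-\zeta^l|^2 .
\end{equation}
For $\zeta$ near $1$, every fixed pair $u$ extends to the mode
\begin{equation}\label{extend}
u_\zeta=u-(\zeta-1)\Gamma(\zeta-\AG)^{-1}x(u).
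\end{equation}
We call a fixed pair $u\in\ker\ell$ \emph{primal} if $g=0$ and \emph{dual} if $p=0$.

\begin{lemma}\label{lem:modes}
Let $h>0$ be small and $|\zeta-1|\le h$.
\begin{enumerate}
\item[(i)] Any $z_1,\dots,z_m\in\mathbb C$ are attained by a mode of ratio $\zeta$ with $\|v\|^2\lesssim N$ and $\|\ell(v)\|^2\lesssim h^2N$, where
\[
N=\sum_{i\ge1,\ i\notin\cS}|z_i|+\frac1h\sum_{i\in\cS}|z_i| .
\]
This part does not use Assumption~\ref{A2}.
\item[(ii)] If $0<|\zeta-1|\le2|\im\zeta|$, we can prescribe $\im z$ as well, after adding $|\im z|/|\im\zeta|$ to $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\mathcal H_i=\mathbb C$ and $M_i=\mathrm{Id}$. Let $J\in\mathbb C^m$ be the vector $(z_1,\dots,z_m)$ with the entries in $\cS$ divided by $h$. For $j\ge1$ and $\alpha\in\{\pm1,\pm\ii\}$, let $u$ be the fixed pair with $y=1$ whose only nonzero $g_i$ are $g_j=-g_0=\bar\alpha$, or $g_j=-g_0=h\bar\alpha$ if $j\in\cS$. Formula \eqref{extend} does not change $g_i$ for $i\in\cS$. So $u_\zeta$ has norm $O(1)$, $\ell(u_\zeta)=O(h)$, and $J$ equals $\alpha$ times the $j$th basis vector up to $O(h)$. The convex hull of these vectors contains a fixed ball around $0$. Weighted direct sums give (i).

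These modes have $\im z=O(|\zeta-1|)$, because $z$ is real for a fixed pair. Now let $u$ be a real nonzero primal pair. Then $u_\zeta$ has $J=O(h)$ and $z=\alpha(\bar\zeta-1)+O(|\zeta-1|^2)$ with $\alpha$ real. Letting $\zeta\to1$ along the reals in \eqref{modeenergy} shows that $\alpha=-2\Phi(u)$, which is negative by \eqref{coercive}. A real nonzero dual pair exists because $0,1\notin\cS$. In the same way, it gives $J=O(h)$ and $z=-2\Phi(u)(\zeta-1)+O(|\zeta-1|^2)$. For these two modes, $\im z/\im\zeta$ is bounded away from zero and takes opposite signs. Hence the convex hull of all our vectors $(J,\im z/\im\zeta)$ contains a fixed ball of $\mathbb C^m\times\mathbb R$ around $0$.
\end{proof}

\subsection{Repairing the interpolation inequalities}

A \emph{symmetry} $U$ is a family of orthogonal maps of the $\mathcal H_i$ that commutes with the $M_i$, hence with every admissible operator. A \emph{signal} is a path $v^k=U^kv$, $k\in\mathbb Z$. Its \emph{profile} consists of
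\[
P=\|v\|^2,\qquad r=\|\ell(v)\|^2,\qquad\gamma_i(t)=\ip{g_i^0}{p_i^t}.
\]
Profiles form a convex cone. We also call their pointwise limits profiles, so that profiles can be integrated by taking subsequential limits of Riemann sums. Let $\psi_T(t)=\min(t^2/T^2,1)$.

\begin{lemma}\label{lem:repair}
Let $T$ be large and $\delta\ge0$. If a profile satisfies
\[
\gamma_i(0)\ge-\delta,\qquad\gamma_i(0)-\gamma_i(t)\ge-\delta\psi_T(t)\qquad\text{for all $i$ and all $|t|\le T^2$},
\]
then $r\lesssim\delta+P/T^2$.
\end{lemma}

\begin{proof}
Only finitely many $t$ are involved and $\delta$ may be increased slightly, so we may suppose that the profile comes from a signal.

Let $h=3/T$, $\omega\in[1/T,2/T]$ and $\zeta=(1-K_0/T^2)e^{\ii\omega}$. Lemma~\ref{lem:modes} gives two modes with $z_i=h^2/2$ for $i\ge1$ and $\im z=\pm h$. They have $\|v\|\lesssim1$ and $\|\ell(v)\|\lesssim h$, hence $\|v\|\gtrsim1$ by \eqref{bracket}. In their direct sum all the $z_i$ are real and $O(h)$, and $z_i=h^2$ for $i\ge1$. By \eqref{coercive} we have $\Phi\gtrsim1$. Then \eqref{modeenergy} gives $z_0\ge(cK_0-C)h^2$ for $T$ large, with $c$ and $C$ independent of $K_0$. We fix $K_0$ so that $z_0\ge h^2$. For $0\le k,l\le T^2$, \eqref{modeinterp} yields
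\[
b_i(k,l)\gtrsim T^{-2}\big(1-\cos((k-l)\omega)\big),\qquad b_i(k,\star)=b_i(\star,k)\gtrsim T^{-2}.
\]
The mean of $1-\cos(t\omega)$ over $[1/T,2/T]$ is at least $c\psi_T(t)$. So a direct sum over a fine grid of frequencies, with total weight $C\delta T^2$, is a path with
\[
\|x^0\|^2\lesssim\delta T^2,\qquad b_i(k,l)\ge\delta\psi_T(l-k),\qquad b_i(k,\star)=b_i(\star,k)\ge\delta .
\]

For the signal we take $\varphi_i^k=\gamma_i(0)/2$. Then $b_i(k,l)=\gamma_i(0)-\gamma_i(l-k)$ and $b_i(k,\star)=b_i(\star,k)=\gamma_i(0)/2$. The direct sum of the two paths satisfies \eqref{interp} up to time $T^2$. It is therefore a run, for which the origin is a solution, with $R(x^k)\ge r$ for all $k\le T^2$ and $\|x^0\|^2\lesssim P+\delta T^2$. We conclude by (a).
\end{proof}

\subsection{Stationary paths are straight}

The obstruction to a Lyapunov function will be a path with stationary increments, which may be unbounded and need not be compatible with any solution. A \emph{stationary path} is a path indexed by $\mathbb Z$ with $v^{k+1}=Uv^k+u$, where $U$ is a symmetry and $\ell(u)=0$, together with numbers $b_i(t)\ge0$ such that $b_i(0)=0$ and
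\begin{equation}\label{second}
b_i(t+1)-2b_i(t)+b_i(t-1)=\ip{\Delta g_i^0}{\Delta p_i^t}\qquad(t\in\mathbb Z).
\end{equation}
Note that $\ell(v^k)=U^k\ell(v^0)$ and $\Delta v^k=U^k\Delta v^0$. A path is \emph{straight} if $v^k=v^0+ku$, with $\ell(u)=0$ and $\ip{g_i(u)}{p_i(u)}=0$ for all $i$.

\begin{proposition}\label{prop:straight}
Every stationary path is straight and has $b_i=0$ for all $i$.
\end{proposition}

\begin{proof}
In this proof, constants may depend on the path.

\emph{Step 1: the $b_i$ are bounded.} We apply \eqref{energy} to the path $v^{k+t}-v^k=U^k(v^t-v^0)$, along which $\Phi$ is constant. Summing \eqref{second} gives $\ip{g_i^t-g_i^0}{p_i^{j+t}-p_i^j}=b_i(j+t)+b_i(j-t)-2b_i(j)$. By the spectral theorem for $U$, there are a number $S$ and a finite signed measure $\mu$ on $(-\pi,\pi]$ such that
\begin{equation}\label{total}
\sum_i\Big[(1-\beta_i)\big(b_i(t)+b_i(-t)\big)+\beta_i\big(b_i(1+t)+b_i(1-t)\big)\Big]=2S-2\int\cos(t\omega)\,d\mu(\omega).
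\end{equation}
The measure $\mu$ is absolutely continuous with respect to the spectral measure of $(\ell(v^0),\Delta v^0)$. A nonnegative sequence on $\mathbb Z$ with bounded second differences satisfies $|b(t+1)-b(t)|\lesssim1+\sqrt{b(t)}$. So \eqref{total} shows that the $b_i$ are bounded.

\emph{Step 2: removing the drift.} The projection $\Pi$ onto the invariant vectors of $U$ commutes with the admissible operators, and $\Pi v^k=\Pi v^0+k\Pi u$. By the mean ergodic theorem, the Ces\`aro mean of the right side of \eqref{second} is $\ip{g_i(\Pi u)}{p_i(\Pi u)}$. It vanishes by Step~1. Thus $\Pi v^k$ is straight, and $(\mathrm{Id}-\Pi)v^k$ is a stationary path with the same $b_i$.

We may therefore suppose that $U$ has no nonzero invariant vector. It suffices to prove that $\ell(v^0)=0$. Indeed, \eqref{second} at $t=0$ and \eqref{lip} then give $\Delta v^0=0$, so each $b_i$ is linear and nonnegative, hence zero. We now have $\mu(\{0\})=0$, and averaging \eqref{total} over $t$ gives $S\ge0$. Put $S_0=S$ and $S_i=0$ for $i\ge1$.

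We fix $K\ge1$, let $T\to\infty$ and put $n=T^2/K$. Let $\vartheta$ be the sum of four independent uniform variables on $[-1/n,1/n]$, and let
\[
\kappa(t)=\math\mathbb E\,e^{\ii t\vartheta}=\Big(\frac{\sin(t/n)}{t/n}\Big)^4\in[0,1].
\]
We are going to build a profile whose $\gamma_i$ are close to
\begin{equation}\label{target}
\kappa(t)\big(S_i-b_i(t)\big).
\end{equation}
These sequences satisfy the inequalities of Lemma~\ref{lem:repair} with $\delta=0$.

\emph{Step 3: cutting the low frequencies.} Let $\eta$ be smooth and even, with $0\le\eta\le1$, equal to $1$ near $0$ and supported in $[-1,1]$. Define $k_T$ by $\sum_tk_T(t)e^{-\ii t\omega}=\eta(T\omega)$. This sequence is even, has sum $1$, and satisfies $\|k_T\|_1\lesssim1$ and $\|\Delta k_T\|_1\lesssim1/T$. Let
\[
w=\chi(U)\Delta v^0,\qquad\chi(e^{\ii\omega})=\frac{\sqrt{1-\eta(T\omega)}}{e^{\ii\omega}-1}.
\]
Since $U^k\Delta v^0$ is a path, $U^kw$ is a signal. The spectral measures have no atom at $\omega=0$, so dominated convergence gives
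\begin{equation}\label{small}
\|w\|^2=o(T^2),\qquad\ell(w)\to\ell(v^0).
\end{equation}
Let $\gamma_i^w$ be the correlations of this signal. By \eqref{second}, $\gamma_i^w+b_i-k_T*b_i$ has zero second differences. It is bounded and has zero Ces\`aro mean. Hence $\gamma_i^w=k_T*b_i-b_i$.

\emph{Step 4: damping the long correlations.} The pair
\[
w_\vartheta=w-(e^{\ii\vartheta}-1)\,\Gamma\,(e^{\ii\vartheta}U-\AG)^{-1}Ux(w)
\]
generates a signal for the symmetry $e^{\ii\vartheta}U$. The inverse is a geometrically convergent series, so $w_\vartheta=w+\vartheta w'+O(\vartheta^2\|w\|)$ with $\|w'\|\lesssim\|w\|$. We average the profiles over $\vartheta$. As $\vartheta$ is symmetric, $|\mathbb E\,\vartheta e^{\ii t\vartheta}|\lesssim\min(|t|/n^2,1/n)$. The averaged correlations are therefore
\[
\kappa(t)\gamma_i^w(t)+O\Big(\|w\|^2\min\Big(\frac{1+|t|}{n^2},\frac1n\Big)\Big).
\]
By \eqref{small}, the error is $o(1)\psi_T(t)$ uniformly in $t\ne0$, and $o(T^{-2})$ at $t=0$. This profile has $P=o(T^2)$ and $r\to\|\ell(v^0)\|^2$.

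\emph{Step 5: restoring the low frequencies.} To reach \eqref{target} we must add $\kappa s_i$, where $s_i=S_i-k_T*b_i$ is bounded uniformly in $T$. Write $\kappa(t)s_i(t)=\int\hat z_i(\omega)e^{\ii t\omega}d\omega$ and $\hat z=\sum_i\hat z_i$. The functions $\hat z_i$ are continuous and supported in $[-h,h]$, where $h=2/T$. Since $\sum_t\kappa(t)^2\lesssim n$ and $\sum_t|t|\kappa(t)\lesssim n^2$, we have
\[
\|\hat z_i\|_{L^2}\lesssim\sqrt n,\qquad\|\hat z_i\|_{L^1}\lesssim\sqrt{nh}\lesssim\sqrt T,\qquad|\im\hat z_i(\omega)|\lesssim n^2|\omega| .
\]
Splitting the integral at $|\omega|=1/n$ and using Cauchy--Schwarz gives $\int|\im\hat z|/|\omega|\lesssim n$.

The real part of $\hat z$ is much smaller. We convolve \eqref{total} with $k_T$ and use $\Delta s_i=O(1/T)$:
\[
\frac12\sum_i\big(s_i(t)+s_i(-t)\big)=\int\eta(T\omega)\cos(t\omega)\,d\mu(\omega)+O(1/T).
\]
Now multiply by $\kappa$ and take Fourier transforms. The first term on the right contributes at most $|\mu|([-1/T,1/T])=o(1)$ in $L^1$. The second is supported in $[-h,h]$ and has $L^2$ norm $O(\sqrt n/T)=O(1)$. Hence $\|\re\hat z\|_{L^1}=o(1)$.

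For $0<|\omega|\le h$, Lemma~\ref{lem:modes} gives a mode of ratio $e^{\ii\omega}$ with $z_i=\hat z_i(\omega)$ for $i\ge1$ and $\im z=\im\hat z(\omega)$. We integrate their profiles over $\omega$. The result has
\[
P\lesssim\int N(\omega)\,d\omega\lesssim T^{3/2}+n .
\]
Its correlations are $\kappa s_i$, except for an error $\int\re(z-\hat z)\cos(t\omega)\,d\omega$ when $i=0$. By \eqref{modeenergy}, $|\re z|\lesssim h^2N+h\sum_i|\hat z_i|$, so
\[
\|\re(z-\hat z)\|_{L^1}\lesssim1/K+o(1).
\]
Moreover, $1-\cos(t\omega)\le2\psi_T(t)$ for $|\omega|\le h$.

\emph{Step 6.} The sum of the profiles of Steps 4 and 5 satisfies the hypothesis of Lemma~\ref{lem:repair} with $\delta\lesssim1/K+o(1)$, and it has $P/T^2\lesssim1/K+o(1)$. Letting $T\to\infty$ gives $\|\ell(v^0)\|^2\lesssim1/K$, and $K$ is arbitrary.
\end{proof}

\subsection{Straight paths lose energy}

For a straight path $v^0+ku$, we put $\varepsilon=e(\ell(v^0),u)$ and $d=(d_0,(d_i)_{i\in\cS})$, where
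\[
d_0=\ip{g^0}{p(u)}-\ip{g(u)}{p^0},\qquad d_i=\ip{g_i^0}{p_i(u)} .
\]

\begin{proposition}\label{prop:loss}
There are a vector $\nu$ and $c_0>0$ such that $\varepsilon+\nu\cdot d\le-2c_0$ for every straight path with $\|\ell(v^0)\|=1$.
\end{proposition}

\begin{proof}
By \eqref{lip}, $\|u\|\lesssim1$. Subtracting an element of $\ker\ell$ from $v^0$ does not change $(\varepsilon,d)$, so we may suppose that $\|v^0\|\lesssim1$. We bend the line into a circle. For $\zeta=e^{\ii\omega}$ with $\omega>0$ small,
\[
v=u+(\zeta-1)v^0-(\zeta-1)^2\Gamma(\zeta-\AG)^{-1}x^0
\]
is a mode. It satisfies $\ell(v)=(\zeta-1)\ell(v^0)+O(\omega^2)$, $z_i=O(\omega)$ for all $i$, and
\[
z_i=(\bar\zeta-1)d_i+O(\omega^2)\quad(i\in\cS),\qquad\im z=-\omega d_0+O(\omega^2).
\]
We cancel $z_1,\dots,z_m$ and $\im z$ by a direct sum with a mode from Lemma~\ref{lem:modes}, with $h=\omega$ and $N\lesssim\|d\|+\omega$. The resulting signal has $P\lesssim1$, $r\ge\omega^2/2$, $\gamma_i=0$ for $i\ge1$ and $\gamma_0(t)=z_0\cos(t\omega)$. By \eqref{modeenergy},
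\[
z_0=\omega^2\big(\varepsilon+O(\|d\|+\omega)\big).
\]
For $K\ge2$, Lemma~\ref{lem:repair} applies with $T=K/\omega$ and $\delta=K^2\max(-z_0,0)$. We divide by $\omega^2$ and let $\omega\to0$:
\[
1\lesssim K^2\max(C\|d\|-\varepsilon,0)+K^{-2}.
\]
Fixing $K$ large gives $\varepsilon\le-c+C\|d\|$.

The set of possible $(\varepsilon,d)$ is bounded, and it is convex by direct sums. Its closure misses the half-line $\{\varepsilon\ge0,\ d=0\}$. Strict separation gives $\alpha\ge0$ and $\nu$ with $\alpha\varepsilon+\nu\cdot d\le-1$ on this set. If $\alpha>0$ we divide by $\alpha$. Otherwise we multiply $\nu$ by a large number.
\end{proof}

\section{Constructing the Lyapunov function}\label{sec:lyap}

After translation we may take $\hat v=0$. Consider a run on an arbitrary instance, with or without a solution. Let $r_k=\|\ell(v^k)\|^2$, and define $b_i(k,l)$ by \eqref{interp} with $\varphi_i^k=f_i(p_i^k)$. By \eqref{lip}, $r_{k+1}+\|\Delta v^k\|^2\lesssim r_k$. Consequently
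\begin{equation}\label{local}
0\le b_i(k,l)\le\ip{g_i^l-g_i^k}{p_i^l-p_i^k}\le C^{|l-k|}\,r_{\min(k,l)} .
\end{equation}
We introduce the Lagrangian value $\Lambda=\sum_if_i(p_i)-\ip g{p-Mp_0}$ and put
\begin{gather*}
W_0=\Phi(v)+\sum_i\beta_if_i(p_i)+\nu_0\Lambda+\sum_{i\in\cS}\nu_if_i(p_i),\\
q_k=W_0(x^{k+1})-W_0(x^k)+\ip{g^k}{p^k}+c_0r_k .
\end{gather*}
Writing $b_i^k=b_i(k,k+1)$ and using \eqref{energy}, we get
\begin{align}
q_k={}&c_0r_k+e(\ell(v^k),\Delta v^k)+\sum_i(\beta_i+\nu_0)b_i^k+\sum_{i\in\cS}\nu_i\big(b_i^k+\ip{g_i^k}{\Delta p_i^k}\big)\notag\\
&+\nu_0\big(\ip{M^*g^k}{\Delta p_0^k}-\ip{\Delta g^k}{p^{k+1}-Mp_0^{k+1}}\big).\label{q}
\end{align}
In particular $|q_k|\lesssim r_k$.

\begin{proposition}\label{prop:window}
For all large $n$, every run satisfies $\sum_{k<n}q_k\le\sqrt n\,(r_0+r_n)$.
\end{proposition}

\begin{proof}
Suppose that this fails for infinitely many $n$. For each of them, pick a violating run and put $Z_n=\sum_{k<n}r_k$. Then $Z_n>0$ and $r_0+r_n=o(Z_n)$. Choose $\pi^k\in\ker\ell$ with $\|v^k-\pi^k\|^2\lesssim r_k$. In the direct sum of copies of the spaces indexed by $\mathbb Z$, let $U$ be the left shift, and let
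\[
a_n=Z_n^{-1/2}(v^k-\pi^k)_{0\le k<n},\qquad a_n'=Z_n^{-1/2}(v^{k+1}-\pi^k)_{0\le k<n},
\]
with zeros elsewhere. These are bounded consecutive pairs, with $\|\ell(a_n)\|=1$ and $\ell(a_n'-Ua_n)\to0$.

We take the Hilbert ultraproduct along a free ultrafilter. This is the space of bounded sequences, with the limit of the inner products, modulo null sequences. The operators $M_i$ and the symmetry $U$ pass to the limit. We obtain consecutive pairs $a,a'$ with $u=a'-Ua\in\ker\ell$. The invertible map $v\mapsto Uv+u$ preserves consecutive pairs, so the two-sided orbit of $a$ is a path.

Let $b_i(t)$ be the limit of $Z_n^{-1}\sum b_i(k,l)$, where the sum is over $l-k=t$ and $0\le\min(k,l)<n$. It is finite and nonnegative by \eqref{local}. We sum the identity
\[
b_i(k,l+1)-b_i(k,l)-b_i(k+1,l+1)+b_i(k+1,l)=\ip{\Delta g_i^k}{\Delta p_i^l}
\]
over the same indices. For fixed $t$, the boundary terms are $O(r_0+r_n+\sqrt{r_nZ_n})=o(Z_n)$. This gives \eqref{second}, so the limit path is stationary.

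By Proposition~\ref{prop:straight}, it is straight and $b_i=0$. By \eqref{q} and Proposition~\ref{prop:loss},
\[
\lim Z_n^{-1}\sum_{k<n}q_k=c_0+\varepsilon+\nu\cdot d\le-c_0 .
\]
But every term of this sequence is positive.
\end{proof}

\begin{proof}[Proof of (a)$\Rightarrow$(d)]
Take $n\ge16/c_0^2$ as in Proposition~\ref{prop:window}, and let
\[
W=W_0+\sum_{k<n}\Big(1-\frac{k+1}n\Big)q_k-\frac1{\sqrt n}\sum_{k<n}r_k .
\]
This is a quadratic function of depth $n$, and
\[
W(x^+)-W(x)+\ip gp=-c_0r_0+\frac1n\sum_{k<n}q_k-\frac{r_n-r_0}{\sqrt n}\le-\Big(c_0-\frac2{\sqrt n}\Big)r_0\le-\frac{c_0}2r_0 .
\]
This is \eqref{free}. If the origin is a solution, then $0\le f_i(p_i)\le\ip{g_i}{p_i}\le\ip gp\lesssim\|v\|\sqrt{R}$. With \eqref{coercive}, this gives
\begin{equation}\label{lower}
W(x)\ge c\|v\|^2-CR(x).
\end{equation}
Hence $W(x^0)\ge W(x^k)\ge-CR(x^k)$ for all $k$, and (a) shows that $W(x^0)\ge0$.
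\end{proof}

In \cite{F}, the Lyapunov function is required to be a positive semi-definite form plus a nonnegative combination of nonnegative quantities. Ours has such a representation. Indeed, $W\gtrsim R$ and \eqref{lower} give $W\gtrsim\|x-x^\star\|^2$. The interpolation conditions for convex functions and linear operators are exact \cite{THG,BHG}. So $W$ is positive on every nonzero feasible Gram matrix and list of values, that is, it lies in the interior of the dual cone. That cone is the closure of the convex cone generated by the positive semi-definite forms and the interpolation conditions, and therefore $W$ belongs to the latter.

\section{Complements}

\subsection{Methods without linear operators}\label{sec:scalar}

The next result completes the proof of Theorem~\ref{thm}.

\begin{proposition}
If all the $M_i$ are identities, then Assumption~\ref{A1} and (a) imply Assumption~\ref{A2}.
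\end{proposition}

\begin{proof}
All admissible operators are now scalar matrices. Let $I=\{1,\dots,m\}\setminus\cS$ and
\[
w=(y,a)=\big(p_0,(g_i)_{i\in I}\big),\qquad\varrho=\Big(\sum_ig_i,\ (p_i-p_0)_{i\in I}\Big).
\]
Then $\ip gp\equiv\ip\varrho w$. Since $\varrho$ vanishes on fixed pairs, $\varrho=-\mathsf E(x^+-x)$ for some matrix $\mathsf E$. By Assumption~\ref{A1}, $\mathsf Ex=\sK w+\mathsf N\ell(v)$ for some matrices $\sK$ and $\mathsf N$. We split $\sK$ into blocks according to $(y,a)$. We are first going to show that $\sK_{11}>0$ and that $\sK_{22}$ is symmetric positive definite.

By \eqref{lip}, \eqref{modeinterp} and (a), no nonzero mode with $|\zeta|>1$ has all its coefficients real and nonnegative. Extend the primal pair $y=1$, or a dual pair $a$, by \eqref{extend}. Its coefficients are $O(|\zeta-1|)$ and vanish on $\cS$. We cancel $z_1,\dots,z_m$ by Lemma~\ref{lem:modes}(i) with $h=|\zeta-1|$, which changes $z$ by $O(h^2)$. We obtain, respectively,
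\begin{equation}\label{two}
z_0=-(\bar\zeta-1)\sK_{11}+O(h^2),\qquad z_0=-(\zeta-1)\ip a{\sK_{22}a}_{\mathbb C}+O(h^2).
\end{equation}
Take $\zeta>1$, and add the conjugate mode to make $z_0$ real. We find that $\sK_{11}\ge0$ and $\re\ip a{\sK_{22}a}_{\mathbb C}\ge0$.

For a real nonzero primal or dual pair $u$, let $v^0=-\Gamma(1-\AG)^{-1}x(u)$. Then $v^0+ku$ is a path with $\varrho=-\sK w(u)$ and $g_i=0$ on $\cS$. Its step $x(u)$ is nonzero by \eqref{lip}. If $u$ is primal and $\sK_{11}=0$, subtracting a dual pair makes $g=0$, and we get a run for $f_i=0$. If $u$ is dual and $\sK_{22}a=0$, subtracting a primal pair makes $p_i=0$ for $i\notin\cS$. We then get a run where these $f_i$ are the indicator of $\{0\}$ and the others vanish. Both runs contradict (a). So $\sK_{11}>0$ and $\sK_{22}$ is invertible.

If $\sK_{22}$ is not symmetric, some complex $a$ has $\ip a{\sK_{22}a}_{\mathbb C}=\alpha_1+\ii\alpha_2$ with $\alpha_1\ge0$ and $\alpha_2>0$. Fix $s>0$ with $s(2\alpha_1+s\alpha_2)<\alpha_2$, and let $\zeta=1+t(s+\ii)$ with $t>0$ small. Add the two modes of \eqref{two}, giving the first one the weight $(\alpha_1+s\alpha_2)/\sK_{11}+O(t)$ that cancels $\im z_0$. Then $z_0=t\big(\alpha_2-s(2\alpha_1+s\alpha_2)\big)+O(t^2)>0$, a contradiction.

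We can now build $\Phi$. Put $(\beta_i)_{i\in I}=\sK_{21}-\sK_{12}^\top$ and $\beta_i=0$ for $i\notin I$. We have
\[
\ip gp\equiv-\ip{\sK\Delta w}w-\Delta\ip{\mathsf N\ell(v)}w,\qquad\ip{g_i}{\Delta y}\equiv\ip{g_i}{\Delta p_i}-\Delta\ip{g_i}{p_i-p_0}.
\]
So \eqref{energy} holds with
\[
\Phi=\tfrac12\sK_{11}\|y\|^2+\tfrac12\ip a{\sK_{22}a}+\ip{\sK_{12}a}y+\ip{\mathsf N\ell(v)}w-\sum_i\beta_i\ip{g_i}{p_i-p_0}.
\]
Finally, $\ip{g_i}y=\ip{g_i}{p_i}+O(\|v\|\|\ell(v)\|)$ and $\|v\|\lesssim\|w\|+\|\ell(v)\|$, which gives \eqref{coercive}.
\end{proof}

\subsection{Iterates and duality gap}

Suppose that the conditions of Theorem~\ref{thm} hold and that a solution exists. For every solution, $W$ is nonincreasing and comparable to $\|x-x^\star\|^2$. So runs are bounded. In finite dimension they converge, because $R(x^k)\to0$ makes every cluster point a solution.

Suppose also that $\cS=\emptyset$, and let $\mathcal L(y,a)=F_0(y)+\sum_{i\ge1}(\ip{M_iy}{a_i}-F_i^*(a_i))$. Put $a=(g_i)_{i\ge1}$, and let $\hat v$ be the fixed pair associated with an arbitrary $(\hat y,\hat a)$. By convexity,
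\[
\ip{g-\hat g}{p-\hat p}=\ip{M^*g}{p_0-\hat y}+\sum_{i\ge1}\ip{g_i-\hat a_i}{p_i-M_ip_0}\ge\mathcal L(p_0,\hat a)-\mathcal L(\hat y,a).
\]
Let $(\bar y^k,\bar a^k)$ be the mean of the first $k$ values of $(p_0,a)$. Summing \eqref{free} shows that
\[
k\big(\mathcal L(\bar y^k,\hat a)-\mathcal L(\hat y,\bar a^k)\big)
\]
is bounded above, uniformly in $k$ and in $(\hat y,\hat a)$ in a bounded set. Dai and Yan \cite{DY} pass from residuals to gaps for several specific methods, starting from a Lyapunov descent inequality. Here the gap bound follows from the rate (a) alone.

\subsection{A convergent method without a Lyapunov function}

Let $m=1$ and $M_1=\mathrm{Id}$, and let $J$ be the Douglas--Rachford operator of $F_0$ and $F_1$. Consider
\[
\xi^{k+1}=J\big(\xi^k+\tfrac13(\xi^k-\xi^{k-1})\big),
\]
whose inertia is the endpoint of the range in \cite{AA}. Assumption~\ref{A1} holds for the state $(\xi^k,\xi^{k-1})$. Center at a fixed point of $J$, and put $E_k=\|\xi^k\|^2+\|2\xi^k-\xi^{k-1}\|^2$. Dahlquist's identity for the two-step backward differentiation formula \cite{D} and the firm nonexpansiveness of $J$ give
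\begin{equation}\label{bdf}
E_{k+1}-E_k+\|\xi^{k+1}-2\xi^k+\xi^{k-1}\|^2=2\ip{3\xi^{k+1}-4\xi^k+\xi^{k-1}}{\xi^{k+1}}\le0 .
\end{equation}
The sequence is bounded and its second differences tend to zero, hence so do its steps. In finite dimension it converges, by \eqref{bdf} centered at a cluster point.

Now let $F_0$ and $F_1$ be the indicators of two lines of the plane $\mathbb C$ at a small angle $\phi$. Then $J$ is the multiplication by $e^{\ii\phi}\cos\phi$, and the right side of \eqref{bdf} vanishes. There is a run $\xi^k=\zeta^k$, where $\zeta\ne1$ solves $3\zeta^2=(4\zeta-1)e^{\ii\phi}\cos\phi$ and tends to $1$ as $\phi\to0$. By \eqref{bdf},
\[
(1-|\zeta|^2)\big(|\zeta|^2+|2\zeta-1|^2\big)=|\zeta-1|^4 .
\]
Thus $R(x^k)\gtrsim|\zeta-1|^2$ for all $k\le|\zeta-1|^{-4}$. In the worst case the best squared residual is at least of order $k^{-1/2}$. So (a) fails, and by (b) no finite $V\ge0$ satisfies $V(x^+)+R(x)\le V(x)$ on all instances, whatever auxiliary points are used.

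\section{Conclusion}

In this paper, we showed that the search for a quadratic Lyapunov function with auxiliary points certifies exactly those deterministic primal-dual methods whose squared residual has a dimension-free $O(1/k)$ rate. Future iterates are enough as auxiliary points, and nothing is lost by letting the reference point be arbitrary.

The proof uses compactness and gives no bound on the depth. It also relies on the spectral analysis of a single trajectory, so it does not cover randomized methods such as PURE-CD with several blocks. Whether Theorem~\ref{thm} extends to them remains open.

\end{document}
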